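\documentclass[twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Many Broadcasts Does Multi-Agent Coverage Control with Guaranteed Descent Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In event-triggered coverage control with speed promises, an agent moves only when past broadcasts guarantee that its motion does not raise the coverage cost. This paper asks how many broadcasts the guarantee itself requires. We consider $N$ agents in a convex polygon with a positive $C^2$ density, and allow them to plan from the whole initial configuration and to follow level curves of the cost. From any non-centroidal configuration of distinct interior points, finitely many broadcasts suffice to arrive exactly at a local minimum. For every start sufficiently near a nondegenerate minimum, we determine the optimal broadcast count of the busiest agent up to a factor $O(\log^{7/2}N)$. After normalization, it is one plus the largest distance to be traveled divided by the square root of the excess cost. The constants depend only on local properties of the cells, and not on the condition number. In a corridor, the worst case near the minimum is $\Theta(\sqrt N)$. From a collinear start that attains this bound, agents that stay on the axis need $\Omega(N^2\log(1/\eps))$ broadcasts on average to reduce the error by a factor $\eps$. The constant-speed algorithm of Ajina, Tabatabai and Nowzari is subject to this last bound.
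\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{obile} sensors that spread over a region must tell each other where they are, and each message uses energy and a share of a common channel. Triggered coordination saves messages by letting agents act on old information. An agent bounds the possible positions of its neighbors and keeps moving as long as its motion is harmless for all of them. Coverage then never deteriorates, even when some agents are delayed.

Ajina, Tabatabai and Nowzari~\cite{ATN} developed this idea for agents that push information and cannot request it. Each broadcast carries a position and a promised speed limit. Their stated aim is to broadcast as little as possible, and they report large savings in simulation. However, their convergence result is asymptotic, and their constant-speed algorithm ends up transmitting at every time step. We ask what the minimum is, and in particular whether the broadcasting must go on forever.

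The answer rests on one feature of their model. An agent may promise speed zero, which removes all uncertainty about its position. A neighbor can then safely travel \emph{around} its best position at constant cost, instead of toward it. We show that this freedom changes the number of broadcasts completely.

\paragraph*{Literature review}
Voronoi-based coverage control goes back to~\cite{CMKB}. Descent under uncertain positions was developed in~\cite{NC12} by means of guaranteed and dual-guaranteed Voronoi cells, and promises were introduced in~\cite{NC16}. The work~\cite{ATN} combines the two and is the closest to ours. Other triggered schemes treat higher-order coverage~\cite{TAN} or regulate the average update rate of a predictive controller~\cite{ZSJM}. These works analyze particular algorithms. Finite termination is known when the environment is a finite graph~\cite{DCFB}. For the continuous model of~\cite{ATN}, we know of no result on finite termination and of no lower bound on communication.

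Quantitative results exist on the line. Leonard and Olshevsky~\cite{LO} reach accuracy $\eps$ in $O(N^2\log(N/\eps))$ rounds with a static law and in $O(N\log(N/\eps))$ rounds with a dynamic one. They use local information and a different cost, and impose no descent requirement. Lower bounds of order $N^3$ on the number of local averaging steps, valid for every update order, appear in~\cite{PPTWZ,ANP}. Our bound for agents confined to a line is a reduction to an argument of that kind. Over-relaxation is a classical way to accelerate such iterations~\cite{Young}, and it has been applied to Lloyd's method~\cite{Xiao}.

Several of our tools are borrowed. Sequences of single-agent moves are continuous versions of the improvement paths of potential games~\cite{MS}, and gaining a new direction by alternating two motions is a standard idea in nonlinear controllability. We also use the cycle lemma~\cite{Spitzer}, a discrete form of the IMS localization formula~\cite{CFKS}, and the circle packing approach to planar separators~\cite{MTTV,ST,HP}.

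\paragraph*{Statement of contribution}
We study all executions in which each agent's motion is certified, by the broadcasts made so far, not to raise the cost. The environment is a convex polygon with a positive $C^2$ density.

First, from every non-centroidal configuration of distinct interior points, some such execution reaches a local minimum exactly with finitely many broadcasts (Theorem~\ref{th:finite}). This needs no convexity or nondegeneracy of the cost.

Second, and mainly, for every start sufficiently near a nondegenerate minimum we find the optimal broadcast count of the busiest agent, up to a factor $\log^{7/2}N$ and constants determined by local data (Theorem~\ref{th:main}). The proof uses two properties of planar Voronoi diagrams: adjacent agents are coupled by an invertible matrix, and the adjacency graph is planar.

Third, near the minimum in a corridor the worst case is $\Theta(\sqrt N)$ broadcasts per agent for exact arrival, whereas motion along the axis can require $\Omega(N^2\log(1/\eps))$ for relative accuracy $\eps$ (Theorem~\ref{th:corridor}).

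These upper bounds use a plan that depends on the whole initial configuration, so they describe the limits of the communication model and are not local feedback laws. In the corridor we also give a nearest-neighbor rule that, near the minimum and as $\eps\to0$, beats the bound for axial motion by a factor of order $N$.

\section{Preliminaries}
Let $Q\subset\real^2$ be a compact convex polygon with nonempty interior, let $\phi:Q\to(0,\infty)$ be $C^2$, and let $N\ge2$. The mass and centroid of $V\subset Q$ with respect to $\phi$ are $M_V$ and $C_V$. For $x=(x_1,\dots,x_N)\in(\real^2)^N$ and $\theta\in\real^N$ we write $\|x\|_\infty=\max_i\|x_i\|$ and $\theta x=(\theta_1x_1,\dots,\theta_Nx_N)$. For a positive definite matrix $A$, let $\|x\|_A^2=x^TAx$.

\subsection{Voronoi partition and coverage cost}
Let $\Omega$ be the set of configurations $P=(p_1,\dots,p_N)$ of distinct interior points of $Q$. We write $(p,P_{-i})$ for $P$ with $p_i$ replaced by $p$. The Voronoi cell $V_i$ consists of the points of $Q$ to which no agent is closer than agent $i$. Two agents are \emph{Voronoi neighbors} if their cells meet, and \emph{adjacent} if $V_i\cap V_j$ has positive length. The adjacency graph $G(P)$ is planar and connected. The coverage cost
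\begin{align*}
\HH(P)=\int_Q\min_i\|q-p_i\|^2\phi(q)\,dq
\end{align*}
is continuous on $Q^N$.

\subsection{Derivatives of the cost}
Under our assumptions $\HH$ is $C^2$ on $\Omega$~\cite{Liu}. Its gradient with respect to $p_i$ is
\begin{align*}
g_i(P)=2\int_{V_i}(p_i-q)\phi(q)\,dq=2M_{V_i}(p_i-C_{V_i}),
\end{align*}
and $P$ is \emph{centroidal} if all $g_i$ vanish. The $2\times2$ blocks of the Hessian are~\cite{Liu}
\begin{align*}
H_{ij}&=\frac{2}{d_{ij}}\int_{V_i\cap V_j}(q-p_i)(q-p_j)^T\phi\,ds\qquad(i\ne j),\\
H_{ii}&=2M_{V_i}I-\sum_{j\ne i}\frac{2}{d_{ij}}\int_{V_i\cap V_j}(q-p_i)(q-p_i)^T\phi\,ds,
\end{align*}
where $d_{ij}=\|p_i-p_j\|$ and $ds$ is length. In particular $H_{ii}\preceq2M_QI$, and $H_{ij}=0$ for distinct non-adjacent agents.

\begin{lemma}[Invertible Coupling]\label{lm:coupling}
If $i$ and $j$ are adjacent at $P\in\Omega$, then $H_{ij}(P)$ is invertible.
\end{lemma}
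\begin{IEEEproof}
See Appendix~\ref{app:coupling}.
\end{IEEEproof}

\section{Problem Statement}
An \emph{execution} consists of a Lipschitz trajectory $P(t)\in\Omega$ and a sequence of broadcasts for each agent, the first at time $0$. As in~\cite{ATN}, a broadcast of agent $j$ gives its position and a speed $s_j\in[0,s_{\max}]$ that it will not exceed before its next broadcast. If broadcast times accumulate, we consider the execution only before the first accumulation time.

Let $t_j$ be the time of the latest broadcast of agent $j$ up to time $t$. The others can locate $j$ only within the disc of center $p_j(t_j)$ and radius $s_j(t-t_j)$. This uncertainty disc contains the \emph{trail}
\begin{align*}
\TT_j(t)=\{p_j(\tau)\;|\;t_j\le\tau\le t\}.
\end{align*}

\begin{definition}[Certified Execution]\label{def:cert}
An execution is \emph{certified} if, for almost every $t$ and every $i$,
\begin{align}\label{eq:cert}
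\dot p_i(t)\cdot g_i(Z)\le0
\end{align}
for all $Z\in\Omega$ with $z_i=p_i(t)$ and $z_j\in\TT_j(t)$ for $j\ne i$.
\end{definition}

Thus agent $i$ must not raise the cost, however far each other agent has progressed since its last broadcast. Taking $Z=P(t)$ shows that $\HH(P(t))$ is nonincreasing. The condition prevents agents from replacing messages by the assumption that everyone is on schedule.

The motion law of~\cite{ATN} is designed to pass this test. It constructs a convex set $\CC_i$ that contains the centroid of $V_i$ for all placements of the neighbors in their uncertainty discs, and it heads for the nearest point of $\CC_i$. That direction has a nonnegative inner product with $q-p_i$ for every $q\in\CC_i$.

Using trails instead of discs only strengthens our lower bounds. These bounds also hold for any broadcast ranges and any additional message content. In our constructions, the uncertainty discs that matter to a moving agent are single points, so the two versions of the test agree.

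Let $K(P,P^*)$ be the least $k$ such that some certified execution from $P$ converges to $P^*$ with at most $k$ broadcasts by each agent. It is infinite if there is no such $k$.

\begin{problem}\label{prob}
Given $P\in\Omega$, decide whether $K(P,P^*)$ is finite for some local minimum $P^*$ of $\HH$, and determine its size when $P$ is near $P^*$.
\end{problem}

\section{Motion and Broadcast Design}
\subsection{Moves}
A \emph{move} is a piecewise $C^1$ path in $\Omega$, defined on a compact interval, along which only one agent changes position and $\HH$ is nonincreasing.

A finite list of consecutive moves gives a certified execution as follows. At time $0$ each agent broadcasts its position and speed $0$ to the whole network, and all agents select the same list. For each move in turn, the agent concerned broadcasts speed $s_{\max}$, follows its path, stops, and broadcasts speed $0$. This last message signals the next move. All other agents rest at known positions, so \eqref{eq:cert} holds no matter how slowly a move is carried out. An agent with $n$ moves makes $2n+1$ broadcasts. For upper bounds it is therefore enough to count moves.

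Call $P^*\in\Omega$ \emph{firm} if it is centroidal and every $H_{ii}(P^*)$ is positive definite. The full Hessian at a firm configuration may be singular or indefinite. The next lemma will show that moves can only get stuck near firm configurations.

\begin{lemma}[Straight Moves]\label{lm:straight}
(a) If $g_i(P)\neq0$, then one move leads from $P$ to a non-centroidal configuration and lowers $\HH$ by at least $\|g_i(P)\|^2/(8M_Q)$.

(b) If $P^n\in\Omega$, $P^n\to P$ and $\nabla\HH(P^n)\to0$, then $P\in\Omega$.

(c) If $P^*\in\Omega$ is centroidal but not firm, then there is $\gamma>0$ such that, from every non-centroidal configuration sufficiently near $P^*$, finitely many moves lead to a configuration with $\max_i\|g_i\|\ge\gamma$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:straight}.
\end{IEEEproof}

\subsection{Handover Between Adjacent Agents}\label{se:handover}
Let $P^*$ be firm and let $A=\nabla^2\HH(P^*)$. We use three parameters:
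\begin{itemize}
\item $\Delta$ is the largest number of Voronoi neighbors of an agent at $P^*$;
\item $\Lambda=\|A\|$, which is at most $(\Delta+1)\max_{i,j}\|A_{ij}\|$;
\item $\mu$ is the least singular value among the blocks $A_{ii}$ and the blocks $A_{ij}$ of adjacent agents.
\end{itemize}
By Lemma~\ref{lm:coupling}, $\mu>0$. Bounds on $\Delta$ and $\Lambda/\mu$ can be checked cell by cell, and they do not involve the least eigenvalue of $A$.

Fix closed discs $B_i$ centered at $p_i^*$, so small that $B=\prod_iB_i\subset\Omega$, that cells disjoint at $P^*$ remain disjoint on $B$, and that
\begin{align}\label{eq:near}
\|\nabla^2\HH-A\|\le\mu/2\quad\text{on }B.
\end{align}
For $Y\in B$ and a level $\ell\ge\HH(Y)$, define
\begin{align*}
D_i(Y,\ell)&=\{(p,Y_{-i})\;|\;p\in B_i,\ \HH(p,Y_{-i})\le\ell\},\\
\Gamma_i(Y,\ell)&=\{(p,Y_{-i})\;|\;p\in B_i,\ \HH(p,Y_{-i})=\ell\}.
\end{align*}
We call $\Gamma_i(Y,\ell)$ the \emph{loop} of agent $i$. A configuration on it stands for the virtual configuration $Y$, with agent $i$ displaced so as to hold the unused cost $\ell-\HH(Y)$. The key fact is that this unused cost can be passed to an adjacent agent without loss.

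\begin{lemma}[Handover]\label{lm:handover}
Let $P^*$ be firm. There are an open neighborhood $\OO\subset B\times\real$ of $(P^*,\HH(P^*))$ and an integer $L$, the latter depending only on an upper bound for $\Lambda/\mu$, such that the following hold for all $(Y,\ell)\in\OO$ with $\HH(Y)\le\ell$.

(a) One move of agent $i$ leads from any point of $\Gamma_i(Y,\ell)$ to any point of $D_i(Y,\ell)$. If $\HH(Y)<\ell$, the positions of agent $i$ on its loop form the boundary of the component of $\{p\;|\;\HH(p,Y_{-i})<\ell\}$ that contains $y_i$.

(b) If $i$ and $j$ are adjacent at $P^*$, then at most $L$ moves of these two agents lead from any point of $\Gamma_j(Y,\ell)$ to any point of $\Gamma_i(Y,\ell)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:handover}.
\end{IEEEproof}

The loop $\Gamma_i(Y,\ell)$ does not depend on $y_i$. Hence the virtual position of the displaced agent can be changed for free, even uphill, provided that the virtual cost stays at most $\ell$.

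\subsection{Update Schedules}
It remains to choose the order of the virtual changes. For a function $\theta$ on the vertices of a graph, let $\|d\theta\|^2$ be the sum of $(\theta_i-\theta_j)^2$ over the edges.

\begin{definition}[Schedule]
A \emph{schedule} on a graph is a sequence of vertices $v_1,\dots,v_n$ with weights $w_1,\dots,w_n\ge0$, such that $v_n=v_1$, consecutive vertices are equal or adjacent, and the weights at each vertex of the graph add up to $1$. Let $\theta^k_v$ be the weight given to $v$ by the first $k$ terms. The \emph{roughness} of the schedule is $\max_k\|d\theta^k\|$. Its \emph{load} is the largest number of occurrences of one vertex.
\end{definition}

A path has a schedule of load $2$ and roughness $1$: go out with weights $1$ and return with weights $0$. On a square grid, weights in $\{0,1\}$ force roughness of order at least $N^{1/4}$, since some $\theta^k$ is then the indicator of a bisection. Fractional weights do much better.

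\begin{lemma}[Planar Schedules]\label{lm:schedule}
Every connected planar graph with $N\ge2$ vertices and degrees at most $\Delta$ has a schedule of load $O(\Delta\log^2N)$ and roughness $O(\sqrt\Delta\log^{3/2}N)$, with absolute constants.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:schedule}.
\end{IEEEproof}

The Hessian is not a graph Laplacian, but roughness still controls the cost of a partial update.

\begin{lemma}[Partial Updates]\label{lm:product}
If $A$ is positive definite, then for all $x$ and all $\theta\in[0,1]^N$,
\begin{align*}
\|\theta x\|_A\le\tfrac32\|x\|_A+\sqrt\Lambda\,\|x\|_\infty\|d\theta\|,
\end{align*}
where $\|d\theta\|$ refers to $G(P^*)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:product}.
\end{IEEEproof}

\section{Finite Termination}
We now answer the first part of Problem~\ref{prob}.

\begin{theorem}\label{th:finite}
From every non-centroidal $P\in\Omega$ there is a certified execution that makes finitely many broadcasts and arrives in finite time at a local minimum of $\HH$. It uses only the promises $0$ and $s_{\max}$.
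\end{theorem}

\begin{IEEEproof}
Call a configuration reachable if finitely many moves lead to it from $P$. Let $\RR$ be the set of reachable non-centroidal configurations, and let $\ell_*=\inf_\RR\HH$. Lemma~\ref{lm:straight}(a) gives
\begin{align}\label{eq:smallgrad}
\|g_i\|^2\le8M_Q(\HH-\ell_*)\quad\text{on }\RR.
\end{align}
Let $\KK=\overline\RR\cap\{\HH=\ell_*\}$, a nonempty compact subset of $Q^N$. By \eqref{eq:smallgrad} and Lemma~\ref{lm:straight}(b), its points lie in $\Omega$ and are centroidal. They are also firm. Otherwise Lemma~\ref{lm:straight}(c) would give points of $\RR$ with $\max_i\|g_i\|\ge\gamma$ and cost arbitrarily close to $\ell_*$, contrary to \eqref{eq:smallgrad}.

Let $\OO$ be the union of the neighborhoods that Lemma~\ref{lm:handover} assigns to the points of $\KK$. By compactness, we can choose $Z\in\RR$ with $\ell=\HH(Z)$ so close to $\ell_*$ that
\begin{align}\label{eq:inO}
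Y\in\overline\RR,\ \HH(Y)\le\ell\quad\Longrightarrow\quad(Y,\ell)\in\OO.
\end{align}
Consider the open set $U=\{Y\;|\;\HH(Y)<\ell,\ (Y,\ell)\in\OO\}$. By Lemma~\ref{lm:handover}(a), the loops $\Gamma_i(Y,\ell)$ of $Y\in U$ do not depend on which point of $\KK$ is used to define them. Let $W$ be the set of $Y\in U$ for which some point of some loop is reachable. Since adjacency graphs are connected, Lemma~\ref{lm:handover} shows that all points of all loops of such a $Y$ are reachable. The set $W$ has three properties.

First, it is nonempty. Choose $i$ with $g_i(Z)\ne0$ and obtain $Y$ from $Z$ by a short step of agent $i$ along $-g_i(Z)$. Then $Y\in U$ and $Z\in\Gamma_i(Y,\ell)$.

Second, each $Y\in W$ is reachable and lies in $\overline\RR$. Indeed, all of $D_1(Y,\ell)$ is reachable, and by strict convexity $g_1$ vanishes at no more than one of its points.

Third, membership in $W$ is locally constant on $U$. Take a product of discs contained in $U$. Two of its points that differ only in agent $i$ have the same loop $\Gamma_i$, so both or neither belong to $W$. Any two of its points are joined by $N$ such changes.

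Let $Y^*$ minimize $\HH$ on $\overline W$. Then $\HH(Y^*)<\ell$ and $Y^*\in\overline\RR$, so $Y^*\in U$ by \eqref{eq:inO}. By the third property, a neighborhood of $Y^*$ lies in $W$. Thus $Y^*$ is a reachable local minimum.
\end{IEEEproof}

\section{Analysis of the Number of Broadcasts}
In this section $P^*\in\Omega$ is a \emph{nondegenerate minimum}, that is, a centroidal configuration with $A=\nabla^2\HH(P^*)$ positive definite. We shrink the discs $B_i$ so that also
\begin{align}\label{eq:comparable}
\tfrac12A\preceq\nabla^2\HH\preceq2A\quad\text{on }B.
\end{align}
For $P\in B\setminus\{P^*\}$, let
\begin{align*}
x=P-P^*,\quad E=\HH(P)-\HH(P^*),\quad
\rho=\frac{\|x\|_\infty}{\sqrt{E/\Lambda}}.
\end{align*}
By \eqref{eq:comparable}, $\frac14\|x\|_A^2\le E\le\|x\|_A^2$.

\begin{theorem}\label{th:main}
Let $P^*$ be a nondegenerate minimum. For every $P\ne P^*$ in a sufficiently small neighborhood of $P^*$,
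\begin{align*}
c\,(1+\rho)\le K(P,P^*)\le C\,(1+\rho)\log^{7/2}N,
\end{align*}
where $c,C>0$ depend only on upper bounds for $\Delta$ and $\Lambda/\mu$. The upper bound is achieved with exact arrival in finite time. The lower bound holds already for halving $\|P-P^*\|_\infty$.
\end{theorem}

The neighborhood, unlike the constants, may depend on all the data. We first prove the upper bound for an arbitrary schedule.

\begin{proposition}\label{pro:sweep}
Suppose that $G(P^*)$ has a schedule of load $\kappa$ and roughness at most $R$, where $R\ge1$. From every $P\ne P^*$ sufficiently near $P^*$, one can reach $P^*$ with at most
\begin{align*}
C\kappa\,(R\rho+\log\log4N)
\end{align*}
moves per agent, where $C$ depends only on an upper bound for $\Lambda/\mu$.
\end{proposition}

\begin{IEEEproof}
Let $\ell=\HH(P)$.

\emph{Step 1: Virtual paths.} Suppose that $Y^0=P,Y^1,\dots,Y^n=P^*$ satisfy $\HH(Y^k)\le\ell$ and $\|Y^k-P^*\|_\infty\le\|x\|_\infty$. Suppose also that $Y^k$ differs from $Y^{k-1}$ at most in agent $i_k$, and that consecutive $i_k$ are equal or adjacent. For $P$ near $P^*$, all pairs $(Y^k,\ell)$ lie in $\OO$. We have $P\in\Gamma_{i_1}(Y^0,\ell)$ and $\Gamma_{i_k}(Y^{k-1},\ell)=\Gamma_{i_k}(Y^k,\ell)$. Lemma~\ref{lm:handover} leads from $\Gamma_{i_k}(Y^k,\ell)$ to $\Gamma_{i_{k+1}}(Y^k,\ell)$, and finally from $\Gamma_{i_n}(P^*,\ell)$ to $P^*$. An agent that occurs $r$ times among the $i_k$ makes at most $2Lr+1$ moves. We build such a path from sweeps through the schedule.

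\emph{Step 2: One sweep.} A sweep goes from $P^*+\lambda x$ to $P^*+(\lambda-h)x$, where $0<h\le\lambda\le1$. Put
\begin{align*}
a_i=x_i\cdot g_i(P^*+\lambda x),\quad a=\sum_ia_i,\quad\pi_i=\frac{\|x_i\|^2}{\|x\|^2}.
\end{align*}
By \eqref{eq:comparable}, $a\ge\lambda\|x\|_A^2/2$. The numbers $w_k(a_{v_k}-a\pi_{v_k})$ add up to zero. Rotate the schedule cyclically so that it starts just after a minimum of their partial sums. Every cumulative weight vector $\theta\in[0,1]^N$ of the rotated schedule then satisfies
\begin{align}\label{eq:cycle}
\sum_i\theta_ia_i\ge a\,\pi(\theta),\quad\text{where }\pi(\theta)=\sum_i\theta_i\pi_i.
\end{align}
Up to an additive constant, $\theta$ is a difference of two of the original vectors $\theta^k$, so $\|d\theta\|\le2R$. Since $\sqrt\Lambda\|x\|_\infty\le\rho\|x\|_A$, Lemma~\ref{lm:product} gives
\begin{align}\label{eq:sigma}
\|\theta x\|_A\le\sigma\|x\|_A,\quad\text{where }\sigma=\tfrac32+2R\rho.
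\end{align}
The sweep visits the configurations $Y=P^*+\lambda x-h\theta x$. By Taylor's formula, \eqref{eq:comparable} and \eqref{eq:cycle},
\begin{align}\label{eq:taylor}
\HH(Y)\le\HH(P^*+\lambda x)-ha\,\pi(\theta)+h^2\|\theta x\|_A^2.
\end{align}

\emph{Step 3: Step sizes.} In the first sweep $\lambda=1$, and we take
\begin{align*}
h=h_0=\frac{\|x\|_A^2}{2\Lambda\|x\|^2}\in\Big[\frac1{2N\rho^2},\frac12\Big].
\end{align*}
Since $\|\theta x\|_A^2\le\Lambda\|x\|^2\pi(\theta)$, inequality \eqref{eq:taylor} gives $\HH(Y)\le\ell$.

In later sweeps let $s=1-\lambda$. By \eqref{eq:comparable},
\begin{align*}
\ell-\HH(P^*+\lambda x)\ge\tfrac14(1-\lambda^2)\|x\|_A^2\ge\tfrac14s\|x\|_A^2.
\end{align*}
Thus \eqref{eq:sigma} and \eqref{eq:taylor} give $\HH(Y)\le\ell$ for $h=\min\{\lambda,\sqrt s/(2\sigma)\}$.

\emph{Step 4: Counting.} Let $u=4\sigma^2s$. After the first sweep $u\ge1/N$, and each later sweep but the last replaces $u$ by $u+\sqrt u$. After $\lceil\log_2\log_2N\rceil$ of these, $u\ge1/2$. From then on each of them raises $\sqrt u$ by at least $1/3$. As $\sqrt u\le2\sigma$, there are $O(\sigma+\log\log4N)$ sweeps. Between two sweeps we follow the schedule with zero weights to the next starting point. Each agent therefore occurs at most $2\kappa$ times per sweep, and Step 1 completes the proof.
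\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
The upper bound follows from Proposition~\ref{pro:sweep} and Lemma~\ref{lm:schedule}.

For the lower bound, take $P\in B$ with cost below the minimum of $\HH$ on the boundary of $B$. Every certified execution from $P$ then stays in $B$, where $\HH\ge\HH(P^*)$. Suppose that it halves $\|P-P^*\|_\infty$ with at most $k$ broadcasts per agent. Choose $i$ with $\|x_i\|=\|x\|_\infty$, and let $J$ be its set of Voronoi neighbors at $P^*$. For $j\notin J\cup\{i\}$ we have $H_{ij}=0$ on $B$, so there $g_i$ does not depend on $p_j$.

The broadcasts of the agents in $J$ cut the elapsed time into at most $\Delta k$ intervals. On one of them, starting at $\tau$, we have $p_j(\tau)\in\TT_j(t)$ for all $j\in J$. By \eqref{eq:cert}, the function $f(p)=\HH(p,P_{-i}(\tau))$ is nonincreasing along $p_i(t)$. Hence $f\le\HH(P^*)+E$ at both $p_i(\tau)$ and $p_i(t)$. By \eqref{eq:near}, $\nabla^2f\succeq\frac\mu2I$ on $B_i$. Evaluating $f$ at the midpoint of the two positions gives
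\begin{align*}
\HH(P^*)\le\HH(P^*)+E-\frac\mu{16}\|p_i(t)-p_i(\tau)\|^2.
\end{align*}
So agent $i$ is displaced by at most $4\sqrt{E/\mu}$ in each interval. It follows that $\|x\|_\infty/2\le4\Delta k\sqrt{E/\mu}$, that is,
\begin{align*}
k\ge\frac{\rho}{8\Delta}\sqrt{\frac\mu\Lambda}.
\end{align*}
Also $k\ge1$, because of the broadcasts at time $0$.
\end{IEEEproof}

\begin{remark}
The maximum of $\|x_i\|^2/\|x\|_A^2$ over $x\ne0$ is $\|(A^{-1})_{ii}\|$. Therefore
\begin{align*}
\limsup_{P\to P^*}\rho^2=2\Lambda\max_i\|(A^{-1})_{ii}\|.
\end{align*}
The worst case is thus governed by the diagonal blocks of $A^{-1}$. These can be much smaller than $\|A^{-1}\|$, which governs gradient descent.
\end{remark}

\section{Deployment in a Corridor}
\subsection{Planar Versus Axial Motion}
Let $N\ge4$, $Q=[0,N]\times[-\frac12,\frac12]$, $\phi\equiv1$, and $p_i^*=(i-\frac12,0)$. The cells are unit squares, so $P^*$ is centroidal. Put
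\begin{align*}
\psi_i=\min\{i-\tfrac12,\,N-i+\tfrac12\},
\end{align*}
and let $P^\eta$ have the positions $p_i^*+(\eta\psi_i,0)$.

\begin{theorem}\label{th:corridor}
There are absolute constants $c,C>0$ with the following properties. Let $P$ be sufficiently near $P^*$ and let $\eta>0$ be sufficiently small, both depending on $N$.

(a) $K(P,P^*)\le C\sqrt N$, with exact arrival, and $K(P^\eta,P^*)\ge c\sqrt N$.

(b) Consider a certified execution from $P^\eta$ in which all agents stay on the axis $\real\times\{0\}$. If the network has made $k$ broadcasts in total by time $t$, then for every $i$,
\begin{align*}
\|p_i(t)-p_i^*\|\ge\tfrac1{16}\,8^{-k/n_0}\|p_i(0)-p_i^*\|,
\end{align*}
where $n_0=\lfloor N^3/32\rfloor$.
\end{theorem}

\begin{IEEEproof}
(a) The Hessian formulas give $A_{i,i+1}=\mathrm{diag}(-\frac12,\frac16)$. The block $A_{ii}$ is $\mathrm{diag}(1,\frac53)$ for inner agents and $\mathrm{diag}(\frac32,\frac{11}6)$ at the ends. With $x_i=(\xi_i,\zeta_i)$,
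\begin{align*}
\|x\|_A^2&=\EE(\xi)+2\sum_i\zeta_i^2-\tfrac16\sum_{i<N}(\zeta_{i+1}-\zeta_i)^2,\\
\EE(\xi)&=\xi_1^2+\xi_N^2+\tfrac12\sum_{i<N}(\xi_{i+1}-\xi_i)^2.
\end{align*}
Hence $A$ is positive definite, $\Lambda=2$, $\mu=1/6$ and $\Delta=2$. The terms in $\zeta$ add up to at least $\frac43\sum_i\zeta_i^2$, and the Cauchy--Schwarz inequality gives $\xi_i^2\le2N\EE(\xi)$. Thus
\begin{align}\label{eq:sup}
\|x\|_\infty^2\le2N\|x\|_A^2,
\end{align}
and $\rho\le4\sqrt N$. Since $G(P^*)$ is a path, Proposition~\ref{pro:sweep} applies with $\kappa=2$ and $R=1$ and gives the upper bound. Next, $\EE(\psi)\le N/2$ and $\max_i\psi_i\ge(N-1)/2$. So $\rho\ge(N-1)/\sqrt N$ at $P^\eta$, and Theorem~\ref{th:main} gives the lower bound.

(b) For small $\eta$ the execution stays in $B$. Define the nonnegative matrix $T$ by $(Tb)_i=(b_{i-1}+b_{i+1})/2$ for $1<i<N$, $(Tb)_1=b_2/3$ and $(Tb)_N=b_{N-1}/3$. For a configuration on the axis with displacements $\xi$, the cells are rectangles, and the first component of $g_i$ is a positive multiple of $\xi_i-(T\xi)_i$.

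An \emph{update} of $b\in\real^N$ at $i$ replaces $b_i$ by $(Tb)_i$. Updates are linear and preserve the componentwise order. If $Tb\le b$, then an update does not increase $b$ and preserves this inequality. Note that $\psi/2\le T\psi\le\psi$.

Start from $b=\eta\psi$ and update at $i$ whenever agent $i$ broadcasts, taking simultaneous broadcasts in any order. Let $\hat\xi$ be the vector of last broadcast displacements. We claim that at all times
\begin{align}\label{eq:barrier}
\hat\xi\ge b\quad\text{and}\quad\xi(t)\ge Tb.
\end{align}
Both hold initially. Between broadcasts, $\xi_i<(Tb)_i$ would imply $\xi_i<(T\hat\xi)_i$, and so $\dot\xi_i\ge0$ almost everywhere on that set, by \eqref{eq:cert}. Hence $\xi_i$ cannot fall below $(Tb)_i$. At a broadcast of $i$, the new $\hat\xi_i$ is at least $(Tb)_i$, which is the new $b_i$, and $Tb$ does not increase. This proves \eqref{eq:barrier}.

Now let $b$ arise from $\psi$ by at most $n_0$ updates. An update that lowers an entry by $\delta$ lowers $\EE$ by at least $\delta^2$. By the Cauchy--Schwarz inequality, the sum of the entries drops by at most $\sqrt{n_0N/2}\le N^2/8$. Since $\sum_i\psi_i\ge N^2/4$, we get $\max_ib_i\ge N/8$. The inequality $Tb\le b$ says that the piecewise linear function through $(0,0)$, the points $(i-\frac12,b_i)$ and $(N,0)$ is concave. Therefore $b\ge\psi/8$.

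By linearity and monotonicity, any $k$ updates of $\eta\psi$ leave $b\ge8^{-\lceil k/n_0\rceil}\eta\psi$. The result follows from \eqref{eq:barrier} and $T\psi\ge\psi/2$.
\end{IEEEproof}

On the axis, then, finitely many broadcasts never suffice, and reducing the error by a factor $\eps\le1/32$ takes $\Omega(N^2\log(1/\eps))$ broadcasts per agent on average. The same proof applies to uniform coverage of an interval, so Theorem~\ref{th:finite} fails in dimension one.

\begin{remark}
Part (b) covers the constant-speed algorithm of~\cite{ATN}. On $B$, only agents $i\pm1$ affect the cell of agent $i$, and the uncertainty discs that the algorithm uses for them contain their trails. Its motion law therefore satisfies \eqref{eq:cert}. When all positions so far lie on the axis, the convex set $\CC_i$ is symmetric about the axis, so its nearest point to $p_i$ lies on the axis too.
\end{remark}

\subsection{A Local Feedback Extension}
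Part of the gain is available without a global plan, because loops make over-relaxation compatible with \eqref{eq:cert}. Let the odd agents move first. Afterwards, each agent moves once it has heard a new stop message from each adjacent agent. In its turn, agent $i$ computes the minimizer $q_i$ of $\HH(\cdot,P_{-i})$ on $B_i$, which needs only $p_{i\pm1}$. It then uses Lemma~\ref{lm:handover}(a) to travel to
\begin{align*}
p_i+\omega(q_i-p_i),\quad\text{where }\omega=\frac{4N}{2N+1}.
\end{align*}

\begin{proposition}
In the corridor, from every start sufficiently near $P^*$, this rule gives a certified execution. For all sufficiently small $\eps$, depending on $N$, it reduces the error by a factor $\eps$ with $O(N\log(1/\eps))$ broadcasts per agent. The implied constant is absolute.
\end{proposition}

\begin{IEEEproof}
The offset from $q_i$ is multiplied by $1-\omega\in(-1,0)$. Since $H_{ii}\to A_{ii}$ as $P\to P^*$, the target costs no more than the current position when $P$ is near $P^*$, so the move exists. Adjacent agents never move together, so \eqref{eq:cert} holds.

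One round of odd and even moves is a $C^1$ map. Its derivative at $P^*$ is the over-relaxation matrix of $A$ in odd--even order, and $A$ splits into two positive definite tridiagonal matrices. By Young's theorem~\cite{Young}, this derivative has spectral radius $\omega-1$ whenever $2/(1+\sqrt{1-r^2})\le\omega<2$, where $r$ is the spectral radius of the Jacobi matrix. The Jacobi spectrum is symmetric, the diagonal entries of $A$ are at most $2$, and $A\succeq I/(2N^2)$ by \eqref{eq:sup}. Hence $1-r\ge1/(4N^2)$, and our $\omega$ qualifies. In a suitable norm, a round therefore contracts the error by the factor $1-1/(2N+1)$ near $P^*$. Each round costs two broadcasts per agent.
\end{IEEEproof}

\section{Conclusion and Future Work}
In the plane, the descent guarantee of broadcast-based coverage control does not force the agents to communicate forever. With a common plan and motion along level curves, they can reach a local minimum exactly after finitely many broadcasts. Near a nondegenerate minimum the optimal count per agent is $1+\rho$, up to local constants and a power of $\log N$. Exact arrival there costs little more than halving the error.

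We have not bounded the number of broadcasts in Theorem~\ref{th:finite} or the size of the neighborhood in Theorem~\ref{th:main}, and we do not know whether a logarithmic factor is necessary. Our plans assume exact computation and tracking, and they make no attempt to save time or distance. It remains to be seen how closely a feedback law with local, noisy information can approach these bounds.

\appendices
\section{Proof of Lemma~\ref{lm:coupling}}\label{app:coupling}
\begin{IEEEproof}
Choose orthonormal coordinates with $p_i=(-e,0)$ and $p_j=(e,0)$. The common edge consists of points $(0,s)$. Let $m_k=\int s^k\phi\,ds$ over this edge. Then
\begin{align*}
H_{ij}=\frac1e\begin{pmatrix}-e^2m_0&em_1\\-em_1&m_2\end{pmatrix},\quad\det H_{ij}=m_1^2-m_0m_2.
\end{align*}
The edge has positive length and $\phi>0$, so the determinant is negative by the strict Cauchy--Schwarz inequality.
\end{IEEEproof}

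\section{Proof of Lemma~\ref{lm:straight}}\label{app:straight}
\begin{IEEEproof}
(a) Let $g=g_i(P)$ and translate $p_i$ by $-g/(4M_Q)$. The path lies on the segment from $p_i$ to $C_{V_i}$, in the interior of the original cell, so the configuration stays in $\Omega$. Since $H_{ii}\preceq2M_QI$, the derivative of $\HH$ with respect to length is at most $-\|g\|/2$ along the whole path, including its end. Both claims follow.

(b) Suppose that $P\notin\Omega$. Then some point $z$ is the limit of two agents, or lies on $\partial Q$ and is the limit of one. For large $n$, the cells of the agents that tend to $z$ cover a fixed neighborhood of $z$ in $Q$. Along a subsequence, one such agent $i$ has a cell of area at least some $\alpha>0$.

There are unit vectors $\nu_n$ with $\nu_n\cdot(q-p_i^n)\ge-o(1)$ on this cell. In the first case use the bisector with another agent that tends to $z$, and in the second use a supporting line of $Q$ at $z$. Let $w=\alpha/(4\,\mathrm{diam}\,Q)$. The part of the cell where $\nu_n\cdot(q-p_i^n)\le w$ has area at most $\alpha/4+o(1)$. Hence $-\nu_n\cdot g_i(P^n)\ge\alpha w\min\phi-o(1)$, a contradiction.

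(c) Choose $i$ and a unit vector $v$ with $v^TH_{ii}(P^*)v\le0$. Let $j$ be adjacent to $i$. By Lemma~\ref{lm:coupling}, there are a unit vector $w$ and $m>0$ with $v^TH_{ij}(P^*)w=2m$. Put $\beta=m^2/(16M_Q)$. Take a ball $U\subset\Omega$ about $P^*$ on which
\begin{align*}
v^TH_{ii}v\le\beta,\qquad v^TH_{ij}w\ge m,
\end{align*}
and on which the blocks belonging to edges of $G(P^*)$ stay invertible. Start from a non-centroidal configuration in the open concentric ball of half the radius.

We first arrange that $v\cdot g_i\ne0$. Suppose that $g_k\ne0$, that $l$ is adjacent to $k$ at $P^*$, and that $e$ is a unit vector. Some direction $u$ has $u\cdot g_k<0$ and $e^TH_{lk}u\ne0$. An arbitrarily short move of $k$ along $u$ then makes $e\cdot g_l\ne0$. Repeat this along a walk of positive length that ends at $i$, with $e=v$ at the last step.

Now suppose that $|v\cdot g_i|\ge t>0$. Agent $i$ can travel the distance $t/\beta$ in the descending one of the directions $\pm v$ without raising $\HH$. This would change $w\cdot g_j$ by at least $mt/\beta$. By either making or omitting this move, we obtain $|w\cdot g_j|\ge t'=mt/(2\beta)$. Likewise, agent $j$ can travel the distance $t'/(2M_Q)$ along one of $\pm w$. By making or omitting that move, we obtain
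\begin{align*}
|v\cdot g_i|\ge\frac{mt'}{4M_Q}=2t.
\end{align*}
These two steps are valid while the configuration stays in $U$, and their total length is at most $C't$, with $C'$ depending only on $m$ and $M_Q$.

Choose $\gamma>0$ with $C'\gamma$ less than half the radius of $U$. Begin with $t=2^{-n}\gamma\le|v\cdot g_i|$ and double $n$ times. The total length is less than $C'\gamma$, so the configuration stays in $U$, and at the end $\|g_i\|\ge\gamma$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lm:handover}}\label{app:handover}
\begin{IEEEproof}
Divide $\HH$ and $\ell$ by $2\Lambda$, and fix $0<m\le\mu/(4\Lambda)$. By \eqref{eq:near}, on $B$ all Hessian blocks now have norm at most $1$, and $H_{ii}\succeq mI$. Moreover, if $i$ and $j$ are adjacent at $P^*$, then for each unit vector $u$ the unit vector $v=A_{ji}u/\|A_{ji}u\|$ satisfies
\begin{align}\label{eq:twist}
u^TH_{ij}v\ge m\quad\text{throughout }B.
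\end{align}

(a) The function $\HH(\cdot,Y_{-i})$ is strongly convex on $B_i$. Its sublevel set at level $\ell$ shrinks to $p_i^*$ as $(Y,\ell)\to(P^*,\HH(P^*))$. For small $\OO$ it therefore lies in the interior of $B_i$, and it is a single point or a convex set bounded by a closed $C^1$ level curve. This gives the second claim. For the first, the agent follows the curve until it meets a ray from the minimizer through its target, and then goes inward along that ray.

(b) If $\HH(Y)=\ell$, both loops contain $Y$ and two moves suffice. Assume that $\beta=\ell-\HH(Y)>0$. All moves below keep the cost equal to $\ell$ and can be reversed, so we may assume that $\|g_i(Y)\|\le\|g_j(Y)\|=:g$.

Write $F(a,b)$ for the cost with agent $i$ at $a$, agent $j$ at $b$, and the others as in $Y$. Let $(a_0,b_0)=(y_i,y_j)$. For $a$ near $p_i^*$, let $b(a)$ be the minimizer of $F(a,\cdot)$, which is interior to $B_j$, and put
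\begin{gather*}
f(a)=F(a,b(a)),\qquad n(a)=\nabla_aF(a,b(a)),\\
S(a)=\{b\in B_j\;|\;F(a,b)=\ell\}.
\end{gather*}
Strong convexity gives $\|b(a_0)-b_0\|\le g/m$ and shows that $b(\cdot)$ is $(1/m)$-Lipschitz. Hence $n(\cdot)$ is $(2/m)$-Lipschitz and $\|n(a_0)\|\le2g/m$. The points and curves used below tend to $p_i^*$ or $p_j^*$ as $\OO$ shrinks, so we may assume that they all lie inside the discs.

\emph{Step 1: A segment for agent $i$.} Take a unit vector $v_0$ with $v_0\cdot g_j(Y)=g$. By \eqref{eq:twist} with $i$ and $j$ exchanged, some unit vector $u_0$ has $v_0^TH_{ji}u_0\ge m$ on $B$. Let $a_t=a_0+tu_0$, and let $\tau>0$ solve $F(a_\tau,b_0)=\ell$. Strong convexity gives $\beta\ge-g\tau+m\tau^2/2$. So $\delta=g+\tau$ satisfies
\begin{align}\label{eq:delta}
\delta\le3g/m+\sqrt{2\beta/m}.
\end{align}
For $0\le t\le\tau$ we have $\|\nabla_bF(a_t,b_0)\|\ge g+mt$. Convexity in $a$ and a gradient step in $b$ then give
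\begin{align*}
\ell-f(a_t)\ge(1-t/\tau)\beta+\tfrac12(g+mt)^2.
\end{align*}
The right side is at least $m^2\delta^2/8$ for $t\ge\tau/2$, and at least $(\beta+g^2)/2$ for $t\le\tau/2$. By \eqref{eq:delta}, it is always at least $c_1^2\delta^2/2$, where $c_1>0$ depends only on $m$. Since $F(a,b)\le f(a)+\|b-b(a)\|^2/2$, the closed curve $S(a_t)$ surrounds $b(a_t)$ at distance at least $c_1\delta$. Also $\|n(a_t)\|\le2\delta/m$.

\emph{Step 2: Crossing curves.} Let $a=a_t$, let $u$ be a unit vector, and let $s>0$. We claim that $S(a)$ meets $S(a+su)$ whenever
\begin{align}\label{eq:cross}
|u\cdot n(a)|+s<mc_1\delta.
\end{align}
Take $v$ from \eqref{eq:twist}, and let $b_\pm\in S(a)$ lie on the rays from $b(a)$ in the directions $\pm v$. Then
\begin{align*}
\pm u\cdot\nabla_aF(a,b_\pm)\ge mc_1\delta-|u\cdot n(a)|>s.
\end{align*}
By Taylor's formula, $F(a+su,b_+)>\ell>F(a+su,b_-)$. The intermediate value theorem on $S(a)$ proves the claim.

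\emph{Step 3: Advancing.} Let $0<\eps<1/2$, and let $a,a'$ be points of the segment from $a_0$ to $a_\tau$ with $\|a-a'\|\le\eps^2\delta$. Choose a unit vector $u\perp n(a)$ and put $a''=a+\eps\delta u$. Write $a''=a'+s'u'$ with $s'>0$ and $\|u'\|=1$. Then $s'\le2\eps\delta$ and $\|u'-u\|\le2\eps$, so
\begin{align*}
|u'\cdot n(a')|\le2\eps\|n(a)\|+\|n(a')-n(a)\|\le6\eps\delta/m.
\end{align*}
Fix $\eps$, depending only on $m$, so that \eqref{eq:cross} holds for both $(a,u,\eps\delta)$ and $(a',u',s')$. There are then $b'\in S(a)\cap S(a'')$ and $b''\in S(a'')\cap S(a')$. For any $b\in S(a)$, the five configurations
\begin{align*}
(a,b),\ (a,b'),\ (a'',b'),\ (a'',b''),\ (a',b'')
\end{align*}
have cost $\ell$, and consecutive ones are joined by a move along a level curve.

Since $\tau\le\delta$, at most $\lceil\eps^{-2}\rceil$ repetitions bring agent $i$ from $a_0$ to $a_\tau$. Agent $j$ then follows $S(a_\tau)$ to $b_0$. The configuration is now on $\Gamma_i(Y,\ell)$, and one more move reaches any point of that loop. Thus $L=4\lceil\eps^{-2}\rceil+2$ suffices.
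\end{IEEEproof}

\section{Proof of Lemma~\ref{lm:schedule}}\label{app:schedule}
\begin{IEEEproof}
Write $[t]=\min\{1,\max\{0,t\}\}$ and $D=\lceil\log_{10/9}N\rceil$. A vertex set $S$ always carries the induced subgraph.

\emph{Step 1: A smooth separator.} If $|S|=n\ge2$, there is $f:S\to[0,1]$ with $\|df\|^2\le72\Delta$ that takes each of the values $0$ and $1$ on at least $n/10$ vertices. For $n<10$, take the indicator of one vertex. For $n\ge10$ we combine the disc chosen in~\cite{HP} with the area estimate of~\cite{ST}.

By Koebe's theorem~\cite{Koebe}, the vertices can be represented by discs with disjoint interiors, centers $z_v$ and radii $r_v$, such that adjacent discs touch. Scale and translate so that a smallest closed disc containing $\lfloor n/10\rfloor+1$ centers is the unit disc at the origin. The disc of radius $2$ at the origin is covered by nine discs of radius $2\sqrt2/3<1$, so it contains at most $9n/10$ centers. Hence $f_v=[\|z_v\|-1]$ takes both values often enough.

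Let $o_v$ be the oscillation of $z\mapsto[\|z\|-1]$ on the disc of $v$. Then $o_v\le2\min\{r_v,\frac12\}$. If $o_v>0$, the disc of $v$ contains a disc of radius $\min\{r_v,\frac12\}$ that lies within distance $3$ of the origin. Comparing areas gives $\sum_vo_v^2\le36$. Since $|f_u-f_v|\le o_u+o_v$ on edges, $\|df\|^2\le72\Delta$.

\emph{Step 2: A thin random transition.} For $k=1,\dots,4D$ let $\chi^k=[4Df-k+1]$. These functions add up to $4Df$, and their differences along any given edge have the same sign. Hence $\sum_k\|d\chi^k\|^2\le(4D)^2\|df\|^2$, and at least $2D$ of them satisfy
\begin{align}\label{eq:chi}
\|d\chi\|\le24\sqrt{D\Delta}.
\end{align}
Choose $\chi$ uniformly at random among those. For each vertex $v$, at most one $k$ has $0<\chi^k_v<1$. So $0<\chi_v<1$ with probability at most $1/(2D)$.

The \emph{children} of $S$ are the connected components of $\{\chi>0\}$ and those of $\{\chi<1\}$. Each has at most $9n/10$ vertices. Starting from the whole graph, split recursively with independent choices until only singletons remain. The depth is at most $D$.

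\emph{Step 3: The schedule.} We define a schedule on each set $S$ of the recursion that starts and ends at any prescribed vertex. For a singleton it is one term of weight $1$. Otherwise, walk twice around a spanning tree of $S$ with zero weights. In the first lap, on first meeting a component of $\{\chi>0\}$, insert its schedule, with the weights at each $v$ multiplied by $\chi_v$. In the second lap, do the same for the components of $\{\chi<1\}$ with the factors $1-\chi_v$. The total weight at each vertex is $1$.

During the first lap the cumulative weight is $\theta=\chi\theta'$. Here $\theta'$ is $1$ on finished children, is $0$ on those not yet started, and is a cumulative weight vector on the current child. On an edge inside the current child,
\begin{align*}
|\theta_u-\theta_v|\le|\chi_u-\chi_v|+|\theta'_u-\theta'_v|.
\end{align*}
Any other edge has an endpoint where $\chi=0$ or lies in a child where $\theta'$ is constant, and then $|\theta_u-\theta_v|\le|\chi_u-\chi_v|$. In the second lap the same argument applies to $1-\theta=(1-\chi)(1-\theta')$. Thus the roughness on $S$ is at most $\|d\chi\|$ plus the largest roughness of a child. By \eqref{eq:chi}, the final roughness is at most $24\sqrt\Delta\,D^{3/2}$ for every outcome of the random choices.

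\emph{Step 4: The load.} Let $Z_k(v)$ be the number of sets at depth $k$ that contain $v$, where singletons are carried along unchanged to depth $D$. Given the past, each such set independently has one or two children that contain $v$, and it has two with probability at most $1/(2D)$. For $0\le t\le1$,
\begin{align*}
(1+t)\Big(1+\frac t{2D}\Big)\le1+\Big(1+\frac1D\Big)t,
\end{align*}
and therefore
\begin{align*}
\mathbb E\,(1+t)^{Z_{k+1}(v)}\le\mathbb E\,\big(1+(1+1/D)t\big)^{Z_k(v)}.
\end{align*}
Apply this $D$ times, starting from $t=1/3$. The parameter stays below $e/3<1$, and $Z_0(v)=1$. Hence $\mathbb E\,(4/3)^{Z_D(v)}\le2$. Summing over $v$ shows that some outcome has $Z_D(v)\le\log_{4/3}(2N)$ for all $v$.

The sequence $Z_k(v)$ is nondecreasing in $k$, and the two laps of one set visit $v$ at most $2\Delta+2$ times. For this outcome the load is at most $(2\Delta+2)(D+1)\log_{4/3}(2N)$.
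\end{IEEEproof}

\section{Proof of Lemma~\ref{lm:product}}\label{app:product}
\begin{IEEEproof}
For any $\chi\in\real^N$, the identity $2\chi_i\chi_j=\chi_i^2+\chi_j^2-(\chi_i-\chi_j)^2$ gives the localization formula
\begin{align*}
\|\chi x\|_A^2=(\chi^2x)^TAx-\sum_{i<j}(\chi_i-\chi_j)^2\,x_i^TA_{ij}x_j.
\end{align*}
Only edges of $G(P^*)$ contribute to the sum. Let $M$ be the maximum of $\|\chi x\|_A$ over all $\chi\in[-\frac12,\frac12]^N$ with $\|d\chi\|\le\|d\theta\|$. This compact set is closed under entrywise squaring, because $|\chi_i^2-\chi_j^2|\le|\chi_i-\chi_j|$ on it. The formula and the Cauchy--Schwarz inequality yield
\begin{align*}
M^2\le M\|x\|_A+\Lambda\|x\|_\infty^2\|d\theta\|^2.
\end{align*}
Hence $M\le\|x\|_A+\sqrt\Lambda\|x\|_\infty\|d\theta\|$. Finally, $\theta x=\frac12x+(\theta-\frac12)x$, and the last term has $A$-norm at most $M$.
\end{IEEEproof}

\begin{thebibliography}{99}
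\bibitem{ATN} M.~Ajina, D.~Tabatabai, and C.~Nowzari, ``Asynchronous distributed event-triggered coordination for multi-agent coverage control,'' arXiv:1910.10803, 2019.
\bibitem{CMKB} J.~Cort\'es, S.~Mart\'inez, T.~Karatas, and F.~Bullo, ``Coverage control for mobile sensing networks,'' \emph{IEEE Trans. Robot. Autom.}, vol.~20, no.~2, 2004.
\bibitem{NC12} C.~Nowzari and J.~Cort\'es, ``Self-triggered coordination of robotic networks for optimal deployment,'' \emph{Automatica}, vol.~48, no.~6, 2012.
\bibitem{NC16} C.~Nowzari and J.~Cort\'es, ``Team-triggered coordination for real-time control of networked cyber-physical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~1, 2016.
\bibitem{TAN} D.~Tabatabai, M.~Ajina, and C.~Nowzari, ``Self-triggered distributed $k$-order coverage control,'' arXiv:1903.04726, 2019.
\bibitem{ZSJM} P.~Zhu, J.~Shi, C.~N. Jones, and A.~A. Malikopoulos, ``Adaptive event-triggered model predictive coverage control with average update-rate regulation,'' arXiv:2610.15325, 2026.
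\bibitem{DCFB} J.~W. Durham, R.~Carli, P.~Frasca, and F.~Bullo, ``Discrete partitioning and coverage control for gossiping robots,'' arXiv:1011.1939, 2010.
\bibitem{LO} N.~E. Leonard and A.~Olshevsky, ``Nonuniform coverage control on the line,'' arXiv:1104.0457, 2011.
\bibitem{PPTWZ} M.~Paterson, Y.~Peres, M.~Thorup, P.~Winkler, and U.~Zwick, ``Maximum overhang,'' \emph{Amer. Math. Monthly}, vol.~116, no.~9, 2009.
\bibitem{ANP} G.~Amir, F.~Nazarov, and Y.~Peres, ``Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$,'' arXiv:2508.19411, 2025.
\bibitem{Young} D.~M. Young, \emph{Iterative Solution of Large Linear Systems}. Academic Press, 1971.
\bibitem{Xiao} X.~Xiao, ``Over-relaxation Lloyd method for computing centroidal Voronoi tessellations,'' thesis, University of South Carolina, 2010.
\bibitem{MS} D.~Monderer and L.~S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol.~14, no.~1, 1996.
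\bibitem{Spitzer} F.~Spitzer, ``A combinatorial lemma and its application to probability theory,'' \emph{Trans. Amer. Math. Soc.}, vol.~82, 1956.
\bibitem{CFKS} H.~L. Cycon, R.~G. Froese, W.~Kirsch, and B.~Simon, \emph{Schr\"odinger Operators}. Springer, 1987.
\bibitem{MTTV} G.~L. Miller, S.-H. Teng, W.~Thurston, and S.~A. Vavasis, ``Separators for sphere-packings and nearest neighbor graphs,'' \emph{J. ACM}, vol.~44, no.~1, 1997.
\bibitem{ST} D.~A. Spielman and S.-H. Teng, ``Spectral partitioning works: planar graphs and finite element meshes,'' \emph{Linear Algebra Appl.}, vol.~421, 2007.
\bibitem{HP} S.~Har-Peled, ``A simple proof of the existence of a planar separator,'' arXiv:1105.0103, 2011.
\bibitem{Liu} Y.~Liu, W.~Wang, B.~L\'evy, F.~Sun, D.-M. Yan, L.~Lu, and C.~Yang, ``On centroidal Voronoi tessellation---energy smoothness and fast computation,'' \emph{ACM Trans. Graph.}, vol.~28, no.~4, art.~101, 2009.
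\bibitem{Koebe} P.~Koebe, ``Kontaktprobleme der konformen Abbildung,'' \emph{Ber. Verh. S\"achs. Akad. Wiss. Leipzig, Math.-Phys. Kl.}, vol.~88, pp.~141--164, 1936.
\end{thebibliography}

\end{document}
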